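\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Scan}{\ensuremath{\mathtt{Scan}}}

\title{A short proof for generalized budgeted\\ submodular set function maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generalized budgeted submodular set function maximization, one pays to open bins and to place elements in open bins. The aim is to maximize a monotone submodular function of the placed elements within a budget. Cellinese, D'Angelo, Monaco and Velaj gave the approximation factor $\frac12(1-e^{-\alpha})$, where $\alpha\le1$ measures the quality of a subroutine that maximizes a ratio of profit to cost.

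We obtain this factor for all $\alpha\le 1$ at once, without the subroutine. A single threshold, applied to both elements and bins, gives $\frac13-\epsilon$ on every instance, and $\frac13>\frac12(1-\frac1e)$. The proof consists of two short charging arguments and uses no outside result. The same two arguments give the bi-criterion factor $\frac12(1-e^{-\alpha\beta})$ when the budget is multiplied by $\beta\ge1$.
\end{abstract}

\section{Introduction}

Maximum coverage can be approximated within $1-\frac1e$~\cite{NWF78}, and no better unless $P=NP$~\cite{F98}. The same factor is achievable when the sets have costs~\cite{KMN99}, and more generally for a monotone submodular function under a knapsack constraint~\cite{S04}.

Cellinese, D'Angelo, Monaco and Velaj~\cite{CDMV} introduced a version with two layers of costs, the Generalized Budgeted submodular set function Maximization problem (GBSM). An element can be selected only through an open bin. Opening a bin has a cost, and the cost of an element depends on its bin.

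Their main theorem gives a polynomial-time $\frac12(1-e^{-\alpha})$-approximation, provided that one can compute \emph{$\alpha$-lists}. These are lists containing a set whose ratio of marginal profit to marginal cost is within a factor $\alpha\le1$ of the best. The proof is an induction over the rounds of a greedy algorithm, followed by an estimate of a product. Two further constructions supply the lists. Under a condition on the costs, enumerating the sets of size at most $1/\epsilon$ gives $\alpha=1-\epsilon$, hence a factor of about $0.316$. In general, running the algorithm of~\cite{S04} on a sequence of budgets gives $\alpha=1-\frac1e-\epsilon$, hence a factor of about $0.234$.

\subsection{Our results}

In Section~\ref{sec:threshold} we prove that GBSM has a polynomial-time approximation algorithm with factor
\[
\frac{20}{63}>\frac12\left(1-\frac1e\right)\ge\frac12\left(1-\frac1{e^{\alpha}}\right)\qquad\text{for every }\alpha\le1 .
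\]
This is the guarantee of the main theorem of~\cite{CDMV} with its hypothesis removed, and it covers both applications above. The proof needs no ratio subproblem, no product estimate, no condition on the costs and no knapsack algorithm. Lemma~\ref{lem:cost} shows that what the algorithm keeps is cheap, and Lemma~\ref{lem:profit} shows that what it rejects is worth little.

Section~\ref{sec:greedy}, which the main proof does not use, treats the particular greedy algorithm of~\cite{CDMV}. We show by an example that the definition of an $\alpha$-list in the arXiv version needs a small correction, and then prove the claimed factor for that algorithm too.

In Section~\ref{sec:bicriterion} we derive the bi-criterion theorem of~\cite{CDMV} from the same two lemmas.

\subsection{Related work}

Accepting elements by a fixed threshold, computed from a guess of the optimum, is the method of Badanidiyuru et al.~\cite{BMKK14} for streaming under a cardinality constraint. Huang, Kakimura and Yoshida~\cite{HKY17} use it for a knapsack constraint. The idea of leaving room for the most expensive optimal item, and testing every partial solution with one more item, comes from the Greedy+Max and Sieve+Max algorithms of Avdiukhin, Yaroslavtsev and Zhou~\cite{AYZ19}. That item also receives separate treatment in~\cite{HK18}. These papers are the closest in technique, but they have no bins. We add a second threshold test, which discards a bin together with its elements, and we reserve room for a bin--element \emph{pair} in place of an item.

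The closest problem is adaptive seeding. For its non-stochastic version with unit costs, Badanidiyuru et al.~\cite[Section 1.1]{BPRSS16} observe that spending half of the budget on each layer gives $\frac12(1-\frac1e)$, and they improve this to $1-\frac1e-\epsilon$. An even split also appears in our Lemma~\ref{lem:cost}. Rubinstein, Seeman and Singer~\cite{RSS15} give hardness results and constant-factor algorithms for adaptive seeding with arbitrary costs. GBSM can be expressed in their model by making one copy of each element for each bin. Our contribution is the short proof, and we do not claim that $\frac13$ is the best factor that known techniques can give.

\section{Preliminaries}

An instance has a set $X$ of $n$ elements, a set $S$ of $m$ bins, opening costs $c(s)\ge0$, association costs $c(s,x)\in[0,\infty]$, a budget $k$, and a monotone submodular function $f:2^X\to\mathbb R_{\ge0}$ given by a value oracle. A solution $(S',X')$, with $\emptyset\ne S'\subseteq S$ and $X'\subseteq X$, has profit $f(X')$ and cost
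\[
c(S',X')=\sum_{s\in S'}c(s)+\sum_{x\in X'}\min_{s\in S'}c(s,x).
\]
It is feasible if its cost is at most $k$. Fix a feasible solution $(S^*,X^*)$ of maximum profit $\OPT$. For $x\in X^*$, let $\sigma(x)$ be a bin of $S^*$ that minimizes $c(s,x)$.

We assume $f(\emptyset)=0$, since an approximation factor for $f-f(\emptyset)$ also holds for $f$. We write $Y+x$ for $Y\cup\{x\}$ and put $f(T\mid Y)=f(Y\cup T)-f(Y)$, omitting the braces around singletons. Submodularity and monotonicity give
\begin{equation}\label{eq:dr}
f(T\mid Y)\le f(T\mid Y')\qquad\text{for all }Y'\subseteq Y\subseteq X\text{ and }T\subseteq X.
\end{equation}

The \emph{weight} of a pair $(s,x)$ is $w(s,x)=c(s)+c(s,x)$. The pair is \emph{affordable} if $w(s,x)\le k$. Let $M$ be the largest value of $f(x)$ over affordable pairs, or $0$ if there is none. Every pair $(\sigma(x),x)$ with $x\in X^*$ is affordable, so
\begin{equation}\label{eq:range}
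M\le\OPT\le nM.
\end{equation}
If $M=0$, a cheapest bin with no elements is optimal. We therefore assume $M>0$, so that $X^*\neq\emptyset$.

\section{Threshold Algorithm}\label{sec:threshold}

Procedure \Scan{} (Algorithm~\ref{alg:scan}) receives an affordable pair $(s^*,x^*)$, a target profit $r>0$, and a price $p\ge0$ that it is willing to pay per unit of profit. It visits each bin once and tentatively collects the elements that are worth their cost at this price. If their total gain is also worth the opening cost, it keeps the bin and these elements. Otherwise it discards them. It ignores pairs heavier than $(s^*,x^*)$, and it stops as soon as one more element reaches the target.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\gamma:=w(s^*,x^*)$;\quad $S':=\emptyset$;\quad $A:=\emptyset$\;
order $S$ with $s^*$ last, and order $X$ with $x^*$ last\;
\ForEach{$s\in S$}{
  $B:=A$\;
  \ForEach{$x\in X$ \textup{with} $w(s,x)\le\gamma$}{
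    \lIf{$f(B+x)\ge r$}{\Return $(S'+s,\,B+x)$\label{l:target}}
    \lIf{$c(s,x)\le p\,f(x\mid B)$}{$B:=B+x$\label{l:element}}
  }
  \lIf{$c(s)\le p\,f(B\mid A)$}{$(S',A):=(S'+s,\,B)$\label{l:bin}}
}
\textbf{fail}\;
\caption{$\Scan(s^*,x^*,r,p)$}\label{alg:scan}
\end{algorithm}

\begin{lemma}\label{lem:cost}
A solution returned by \Scan{} has profit at least $r$ and cost at most $\gamma+2pr$.
\end{lemma}

\begin{proof}
The profit bound is the test at line~\ref{l:target}. An element enters $B$ only after that test has failed, so $f(A)\le f(B)<r$ throughout.

Consider the moment when $(S'+s,B+x)$ is returned. The set $B$ was built from $\emptyset$ by insertions at line~\ref{l:element}, made while visiting bins of $S'+s$. Their gains sum to $f(B)$, so their association costs sum to at most $pf(B)\le pr$. Likewise, the gains of the bins kept at line~\ref{l:bin} sum to $f(A)$, so opening $S'$ costs at most $pf(A)\le pr$. The last pair $(s,x)$ adds at most $\gamma$.
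\end{proof}

\begin{lemma}\label{lem:profit}
Let $(s^*,x^*)$ be a heaviest pair among the pairs $(\sigma(x),x)$ with $x\in X^*$, and let $r\le\OPT$. If \Scan{} fails, then $p\,(\OPT-r)<k-\gamma$.
\end{lemma}

\begin{proof}
Let $A_s$ and $B_s$ be the sets $A$ and $B$ tested at line~\ref{l:bin} for bin $s$, and let $Z=B_{s^*}+x^*$. This is the last set tested at line~\ref{l:target}, so $f(Z)<r$. Since $A$ only grows and $s^*$ comes last, $Z$ contains every $A_s$, and it contains $B_s$ for every kept bin $s$. Starting from $Y=Z$, we enlarge $Y$ in two stages.

First, for each discarded bin $s\in S^*\setminus\{s^*\}$ in turn, add $B_s$ to $Y$. As $A_s\subseteq Y$, inequality~\eqref{eq:dr} and the failed test at line~\ref{l:bin} show that the gain of this step satisfies
\[
p\,f(B_s\mid Y)\le p\,f(B_s\mid A_s)<c(s).
\]
Now $Y$ contains $B_s$ for all $s\in S^*$.

Second, add the missing elements $x\in X^*\setminus Y$ one at a time. None of them is $x^*$. Since $w(\sigma(x),x)\le\gamma$, the element $x$ was examined in bin $\sigma(x)$. Since $x\notin B_{\sigma(x)}$, it failed the test at line~\ref{l:element} against some $B\subseteq B_{\sigma(x)}\subseteq Y$. Hence
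\[
p\,f(x\mid Y)\le p\,f(x\mid B)<c(\sigma(x),x).
\]

At the end $Y\supseteq X^*$, so the gains of all the steps sum to more than $\OPT-r\ge0$. In particular, there is at least one step. The costs on the right-hand sides are distinct terms of $c(S^*,X^*)$ other than $c(s^*)$ and $c(s^*,x^*)$, so they sum to at most $k-\gamma$. Adding the strict inequalities proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1]$, GBSM has a deterministic $\frac1{3(1+\epsilon)}$-approximation algorithm that uses $O(\epsilon^{-1}m^2n^2\log(2n))$ oracle calls and arithmetic operations. For $\epsilon=\frac1{20}$, the factor exceeds $\frac12\left(1-\frac1{e^\alpha}\right)$ for every $\alpha\le1$.
\end{theorem}

\begin{proof}
Run \Scan{} for every affordable pair $(s^*,x^*)$ and every integer $0\le i\le\log_{1+\epsilon}n$, with
\[
r=\frac M3(1+\epsilon)^i\qquad\text{and}\qquad p=\frac{k-\gamma}{2r},\qquad\text{where }\gamma=w(s^*,x^*).
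\]
Output the best solution returned. Each run takes $O(mn)$ operations, which gives the stated complexity. By Lemma~\ref{lem:cost}, every returned solution costs at most $\gamma+2pr=k$.

By~\eqref{eq:range}, some target satisfies $\frac{\OPT}{3(1+\epsilon)}\le r\le\frac{\OPT}3$. For this target and the pair of Lemma~\ref{lem:profit}, we have $p(\OPT-r)\ge2pr=k-\gamma$. That run therefore cannot fail, and it returns profit at least $r$. Finally, for $\epsilon=\frac1{20}$ the factor is $\frac{20}{63}>0.317>\frac12(1-\frac1e)$.
\end{proof}

\section{The greedy algorithm with $\alpha$-lists}\label{sec:greedy}

Theorem~3 of~\cite{CDMV} states its factor for a specific algorithm, which we now recall. Given a partial solution $(S',X')$ and $T\subseteq X\setminus X'$, the marginal cost of $T$ is
\[
c_{\min}(T)=\min_{s\in S}\Big(c_{S'}(s)+\sum_{x\in T}c(s,x)\Big),
\]
where $c_{S'}(s)$ is $0$ for $s\in S'$ and $c(s)$ otherwise. Let $s_{\min}(T)$ attain the minimum. Let $\mathcal F$ consist of the sets $T\subseteq X\setminus X'$ with $c(S'+s_{\min}(T),T)\le k$.

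The algorithm first opens all bins of cost zero. In each round it adds to $X'$ the elements that are free in some open bin. It then takes from an $\alpha$-list a set $\hat T\in\mathcal F$ whose ratio $f(\hat T\mid X')/c_{\min}(\hat T)$ is at least $\alpha$ times the maximum over $\mathcal F$, where only sets of positive marginal cost are considered. If adding $\hat T$ and $s_{\min}(\hat T)$ would exceed the budget, it returns the more profitable of $X'$ and $\hat T$. Otherwise it adds them and continues. It also stops if $X'=X$.

With this family $\mathcal F$, which is the one in the arXiv version, the algorithm has no constant factor.\footnote{We have not checked the definition in the journal version.} Take $k>3$, $c(s_1)=1$ and $c(s_2)=k$. Let the only finite association costs be
\[
c(s_1,x_1)=1,\qquad c(s_1,x_2)=k-1,\qquad c(s_2,x_3)=0,
\]
and let $f$ be additive with values $3,1,k$ on $x_1,x_2,x_3$. For $\alpha=1$, the first round takes $x_1$ and opens $s_1$. This removes $\{x_3\}$ from $\mathcal F$, so the second round exceeds the budget with $x_2$. The profit is $3$, while $\OPT=k$.

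The analysis in~\cite{CDMV} needs the uncovered part of each optimal bin to lie in $\mathcal F$. We therefore add to $\mathcal F$ every $T\subseteq X\setminus X'$ with $c(\{s\},T)\le k$ for some bin $s$. When $\hat T$ is the output, it is returned with the bins that witness its membership in $\mathcal F$, so it is feasible.

\begin{theorem}\label{th:greedy}
With the enlarged family, the greedy algorithm has approximation factor $\frac{\alpha}{2+\alpha}\ge\frac12\left(1-\frac1{e^\alpha}\right)$.
\end{theorem}

\begin{proof}
Let $V$ be the profit returned, and suppose $V<\OPT$. We start with the averaging step of~\cite{KMN99,CDMV}. In any round, partition $X^*\setminus X'$ according to $\sigma$. The parts lie in $\mathcal F$. Their marginal costs are positive, because free elements have been added, and sum to at most $k$. By~\eqref{eq:dr}, their gains sum to at least $\OPT-f(X')\ge\OPT-V$. Hence
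\[
f(\hat T\mid X')\ge\alpha\,\frac{\OPT-V}{k}\,c_{\min}(\hat T)>0 .
\]
As $V<\OPT$, the run must end by exceeding the budget. Sum the inequality over all rounds, including the last. The marginal costs bound the increases in cost, so they total more than $k$. The gains total at most $f(X')+f(\hat T)\le2V$, for the final $X'$ and $\hat T$. Thus $2V\ge\alpha(\OPT-V)$, that is, $V\ge\frac\alpha{2+\alpha}\OPT$. The inequality $\frac{t}{2+t}\ge\frac12(1-e^{-t})$ for $t\ge0$ is a rearrangement of $\tanh(t/2)\le t/2$.
\end{proof}

\section{Bi-criterion approximation algorithm}\label{sec:bicriterion}

We now allow the cost to reach $\beta k$, while $\OPT$ remains the optimum for budget $k$. Only the parameters of \Scan{} change.

\begin{theorem}\label{th:bicriterion}
For every $\beta\ge1$ and $\epsilon\in(0,1]$, one can find, within the time bound of Theorem~\ref{th:main}, a solution of cost at most $\beta k$ and profit at least $\frac{\beta}{(\beta+2)(1+\epsilon)}\OPT$. For $\epsilon=\frac1{20}$, the factor exceeds $\frac12\left(1-\frac1{e^{\alpha\beta}}\right)$ for every $\alpha\le1$.
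\end{theorem}

\begin{proof}
Proceed as in Theorem~\ref{th:main}, with $r=\frac{\beta}{\beta+2}M(1+\epsilon)^i$ and $p=\frac{\beta(k-\gamma)}{2r}$. By Lemma~\ref{lem:cost}, the cost is at most $\gamma+\beta(k-\gamma)\le\beta k$. By~\eqref{eq:range}, some target is at most $\frac\beta{\beta+2}\OPT$ and within a factor $1+\epsilon$ of it. For this target $p(\OPT-r)\ge2pr/\beta=k-\gamma$, so the run with the pair of Lemma~\ref{lem:profit} succeeds.

For the comparison, let $h(\beta)=\frac{20\beta}{21(\beta+2)}-\frac12(1-e^{-\beta})$. We have seen that $h(1)>0$. For $\beta\ge1$ we have $(\beta+2)^2e^{-\beta}\le\frac9e<\frac{80}{21}$, since the left-hand side is decreasing. Hence $h'(\beta)=\frac{40}{21(\beta+2)^2}-\frac12e^{-\beta}>0$, and $h$ stays positive.
\end{proof}

The greedy algorithm extends in the same way. If it stops at cost $\beta k$, the marginal costs in the proof of Theorem~\ref{th:greedy} total more than $\beta k$. Its factor becomes $\frac{\alpha\beta}{2+\alpha\beta}\ge\frac12(1-e^{-\alpha\beta})$.

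\section{Conclusion}

All the approximation factors of~\cite{CDMV} follow from one threshold procedure and Lemmas~\ref{lem:cost} and~\ref{lem:profit}. The constant $\frac13$ arises because each unit of profit pays twice, once for elements and once for bins. It would be interesting to know whether a comparably short argument can approach the hardness bound $1-e^{-(1-1/e)}\approx0.47$ of~\cite{RSS15}.

\end{document}
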